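# RECURRENT DETECTION OF GAUSS–MARKOV SIGNALS WITH FEWER MEMORY CELLS THAN STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study detectors made of a linear recursion with $k$ memory cells and an accumulator of quadratic terms. Their coefficients may vary in time and are chosen for a known model and a known record length.

For a zero-mean Gauss–Markov signal with an $m$-dimensional state in white Gaussian noise, and $1\le k\le m$, such a detector can always retain the fraction $k/(80m)$ of the optimal Neyman–Pearson miss exponent. This holds for every record length and signal-to-noise ratio, without stationarity. No fraction above $k/m$ can be guaranteed.

When Gauss–Markov interference with a $q$-dimensional state is added, a threshold appears. Over all time-varying models, a positive fraction depending only on the dimensions can be guaranteed if and only if $k\ge q+1$.

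## INTRODUCTION.

Many simplified receivers for Gaussian signals are known [1–4]. The two recurrent algorithms of Yuryev [1, (1.1.26), (1.1.27)] have an unusual feature. The vector they store has the dimension $n_0$ of one observation, whatever the dimension $m$ of the signal state.

The optimal receiver runs a Kalman filter with $m$ cells [5, 6]. It does not fit into this memory when $m>n_0$, as is usual when the state includes velocity and acceleration. In [1] this case is handled by a quasi-inverse of the observation matrix, and detection characteristics are computed only for $m=n_0=1$. We ask what so short a memory can guarantee when its coefficients are chosen in the best way.

The closest earlier results concern special short memories: banded quadratic forms [2, 3] and forms of low rank [4]. Neither family has a guarantee independent of the record length, even for $m=1$ (Section 1.2.3). Model reduction for time-varying systems [7, 8] bounds the error by the discarded Hankel singular values, which says little when these are as large as the retained ones. We know of no earlier detection guarantee that depends on the dimensions alone.

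Section 1 shows that in white noise, for $1\le k\le m$, the guaranteed fraction of the miss exponent lies between $k/(80m)$ and $k/m$. Section 2 shows that against interference with $q$ state variables, $q+1$ cells give a positive guarantee and $q$ cells give none. Both results concern linear memory with quadratic accumulation.

The main tool in both sections is the matrix inequality (1.1.5). It is a time-varying counterpart of the Bernstein-type inequalities of Peller and Pekarskii for rational functions [9, 10]. We also borrow the change of clock used in the theory of $p$-variation [11] and the idea of adding one term at a time from matching pursuit [12].

# 1. DETECTION IN WHITE NOISE.

## 1.1. ALGORITHM SYNTHESIS.

### 1.1.1. Problem statement.

The observations $z(l)\in\mathbb R^{n_0}$, $l=1,\dots,n$, obey one of two hypotheses:

$$\eta_0:\ z(l)=\mathbf n(l);\qquad \eta_1:\ z(l)=H(l)x(l)+\mathbf n(l),\quad x(l)=S(l)x(l-1)+w(l). \tag{1.1.1}$$

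Here $x(l)\in\mathbb R^m$. The vectors $x(0)$, $w(l)$, $\mathbf n(l)$ are independent, Gaussian and of zero mean. The noise covariances are nonsingular, so we normalize them to $I$.

The whole record $Z$ has covariance $K_0$ under $\eta_0$ and $K_1=K_0+R$ under $\eta_1$, where $R\ne0$. For (1.1.1) we have $K_0=I$, but the definitions below are written for general $K_0$.

A *detector with $k$ cells* computes

$$U(l)=F(l)U(l-1)+B(l)z(l),\qquad y(l)=y(l-1)+Q_l\big(U(l-1),z(l)\big) \tag{1.1.2}$$

from zero initial values and compares $y=y(n)$ with a threshold. Here $U(l)\in\mathbb R^k$, and the $Q_l$ are arbitrary quadratic forms. Both of Yuryev's algorithms have this form with $k=n_0$.

*a. Order of a matrix.* For a matrix divided into blocks by time, put

$$\operatorname{ord}A=\max_l\ \operatorname{rank}A_{>l,\le l},$$

where the subscripts give the row and column times. Upper triangular matrices have order zero, and the matrices of order at most $k$ form a closed set. We use the standard rules [7]

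$$\operatorname{ord}(A+A'),\ \operatorname{ord}(AA')\le\operatorname{ord}A+\operatorname{ord}A',\qquad \operatorname{ord}A^{-1}=\operatorname{ord}A. \tag{1.1.3}$$

A positive definite $J$ can be written as $C^TC$ with $C$ lower triangular. Then $C=C^{-T}J$, so $\operatorname{ord}C\le\operatorname{ord}J$. Also $\operatorname{ord}R\le m$, because the future signal depends on the past only through $x(l)$.

The outputs of (1.1.2) are exactly the forms $y=\frac12Z^TVZ$ with $V$ symmetric and $\operatorname{ord}V\le k$. Indeed, products of samples across time $l$ can arise only through $U(l)$. Conversely, let $U(l)$ be a basis of the row space of $V_{>l,\le l}$ applied to the observations up to time $l$. Then $U(l)$ is linear in $U(l-1)$ and $z(l)$, and $\sum_{j<l}V_{lj}z(j)$ is linear in $U(l-1)$.

*b. Efficiency.* Define

$$\Psi(V)=-2\ln \mathrm E_1e^{-(y-\mathrm E_0y)}=\ln\det(I+VK_1)-\operatorname{tr}VK_0, \tag{1.1.4}$$

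with $\Psi(V)=-\infty$ unless $K_1^{-1}+V\succ0$.

Suppose the outputs for many independent records are added and the false-alarm probability is fixed. By Cramér's theorem [13], the miss probability decays with exponent $\frac12\sup_{\theta\ge0}\Psi(\theta V)$ per record. The unrestricted maximum $\Psi^*$ of $\Psi$ is reached at $V=K_0^{-1}-K_1^{-1}$. The number $\Psi^*/2$ is the Kullback–Leibler divergence $D(P_0\|P_1)$, which is the best exponent of any test by Stein's lemma [13].

The efficiency of $k$ cells is therefore $\sup\{\Psi(V):\operatorname{ord}V\le k\}/\Psi^*$. Let $e(k,m)$ be its infimum over all $n$ and all models (1.1.1), with $n_0$ fixed but arbitrary. We want to estimate $e(k,m)$.

### 1.1.2. Two inequalities for matrices of low order.

Below, $\|A\|$ is the Frobenius norm, $\|A\|_*$ is the sum of the singular values, and $A^\circ$ is the part of $A$ strictly below the block diagonal.

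*a. Corners at all scales.* Let $\operatorname{ord}A\le r$, and attach points $0\le p_1<\dots<p_n\le T$ to the times. Let $A_{\tau,s}$ be the submatrix with rows $p_i\in(\tau,\tau+s]$ and columns $p_j\in(\tau-s,\tau]$. We prove that

$$\int_0^\infty\!\!\int_{\mathbb R}\|A_{\tau,s}\|_*\,d\tau\,\frac{ds}{s^{3/2}}\le2\sqrt{\pi rT}\,\|A^\circ\|. \tag{1.1.5}$$

Only $\tau\in[0,T]$ contribute. Fix such a $\tau$, different from all the $p_i$, and put $d_i=|p_i-\tau|$. The matrix

$$G_\tau=\big[(d_id_j)^{-1/4}A_{ij}\big]_{p_i>\tau>p_j}$$

has rank at most $r$. Let $G_\tau=\sum_a\sigma_au_av_a^T$ be its singular value decomposition. Let $D_s$ multiply the $i$-th block of a vector by $d_i^{1/4}$ if $d_i\le s$, and delete that block otherwise. For almost all $s$,

$$A_{\tau,s}=\sum_a\sigma_a(D_su_a)(D_sv_a)^T.$$

Every unit vector $u$ satisfies $\int_0^\infty\|D_su\|^2s^{-3/2}ds=2$. The triangle and Cauchy–Schwarz inequalities give

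$$\int_0^\infty\|A_{\tau,s}\|_*\,s^{-3/2}ds\le2\|G_\tau\|_*\le2\sqrt r\,\|G_\tau\|.$$

For $i>j$ we have $\int_{p_j}^{p_i}[(p_i-\tau)(\tau-p_j)]^{-1/2}d\tau=\pi$. Hence $\int\|G_\tau\|^2d\tau=\pi\|A^\circ\|^2$, and Cauchy–Schwarz on $[0,T]$ proves (1.1.5).

*b. Segments of a triangular matrix.* Put

$$f(c)=c^2-1-2\ln c\ge0,\qquad f_-(c)=f(\min(c,1)).$$

Let $C$ be invertible and lower triangular, with $\operatorname{ord}C\le r$. For a segment $\Delta$ of consecutive times, let $C_\Delta$ be the corresponding principal submatrix. In terms of its singular values define

$$\Phi(\Delta)=\sum_if_-(\sigma_i(C_\Delta)),\qquad \gamma_\Delta=\min(1,\sigma_{\min}(C_\Delta)),\qquad g(\Delta)=f(\gamma_\Delta),$$

and put $\Phi(\varnothing)=0$. Let $\nu$ be the largest value of $\sum g(\Delta)$ over partitions of $[1,n]$ into segments. We prove that, if $g$ vanishes on all one-point segments, then

$$\Phi([1,n])^2\le53\,r\,\nu\,\|C^\circ\|^2. \tag{1.1.6}$$

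First cut a segment $\Delta$ into an earlier part $\Delta_1$ and a later part $\Delta_2$. Put $\gamma=\gamma_\Delta$ and $C'=C_{\Delta_1}\oplus C_{\Delta_2}$. The inverse of $C'$ consists of the two diagonal blocks of $C_\Delta^{-1}$, so the singular values of $C'$ are also at least $\gamma$.

Since $\det C'=\det C_\Delta$, the difference $\Phi(\Delta)-\Phi(\Delta_1)-\Phi(\Delta_2)$ is unchanged when $f_-$ is replaced by

$$h(c)=f_-(c)+2(1-\gamma)\ln c.$$

We have $h'(c)=2c-2\gamma/c$ on $[\gamma,1]$ and $h'(c)=2(1-\gamma)/c$ for $c\ge1$. Thus $|h'|\le2(1-\gamma)$ on $[\gamma,\infty)$. Moreover $2(1-\gamma)\le\sqrt{2g(\Delta)}$, because $f''\ge4$ on $(0,1]$. Mirsky's inequality [14], $\sum_i|\sigma_i(A)-\sigma_i(A')|\le\|A-A'\|_*$, now gives

$$\Phi(\Delta)-\Phi(\Delta_1)-\Phi(\Delta_2)\le\sqrt{2g(\Delta)}\ \|C_{\Delta_2,\Delta_1}\|_*. \tag{1.1.7}$$

Next choose the clock

$$p_1=0,\qquad p_l=\max_{i<l}\{p_i+g([i,l])\}.$$

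It is nondecreasing, and $g([i,l])\le p_l-p_i$. The number $p_n$ is a sum of values of $g$ over a chain of segments in which neighbours share one endpoint. The odd-numbered segments are disjoint, and so are the even-numbered ones. Hence $p_n\le2\nu$. Replace $p_l$ by $p_l+\varepsilon l$ to make the clock strictly increasing.

Finally put

$$\varphi(s)=\frac1s\int_{\mathbb R}\Phi(\{l:\tau<p_l\le\tau+s\})\,d\tau .$$

By assumption $\varphi(s)=0$ for small $s$, and $\varphi(s)\to\Phi([1,n])$ as $s\to\infty$. On the window $(\tau-s,\tau+s]$ we have $g\le2s$. Cut this window at $\tau$, apply (1.1.7), and integrate over $\tau$:

$$\varphi(2s)-\varphi(s)\le s^{-1/2}\int_{\mathbb R}\|C_{\tau,s}\|_*\,d\tau.$$

Integrate against $ds/s$ over $(0,t)$. The left side becomes $\int_t^{2t}\varphi(s)\,ds/s$, which tends to $\Phi([1,n])\ln2$. Using (1.1.5) and letting $\varepsilon\to0$, we obtain

$$\Phi([1,n])\ln2\le2\sqrt{2\pi r\nu}\,\|C^\circ\|.$$

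This proves (1.1.6), since $8\pi/\ln^22<53$.

### 1.1.3. Synthesis.

Write $K=I+R$. We use only that $R\succeq0$ and $\operatorname{ord}R\le m$. For $j\ge0$ let

$$\psi_j=\max\{\Psi(V):V\succeq0,\ \operatorname{ord}V\le j\}\ge0.$$

The maximum exists because the set is closed and $\Psi\to-\infty$ on it as $\|V\|\to\infty$. Fix a maximizer $V$. We estimate the gain from one more cell.

*a. The residual problem.* Put $J=K^{-1}+V=C^TC$ with $C$ lower triangular. By (1.1.3), $\operatorname{ord}C\le m+j$. From (1.1.4),

$$\Psi(V+V')-\Psi(V)=\ln\det(I+V'J^{-1})-\operatorname{tr}V'. \tag{1.1.8}$$

The choice $V'=I-J$ leads to the optimal detector. Therefore

$$\Psi^*-\psi_j=\sum_if(\sigma_i(C))=\|C^\circ\|^2+\sum_l\sum_if(\sigma_i(C_{ll}))\ge\|C^\circ\|^2. \tag{1.1.9}$$

*b. The added cell.* Take a partition into segments. On each segment let $\phi_\Delta$ be a unit right singular vector of $C_\Delta$ for its least singular value, extended by zero. Put

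$$V'=\sum_\Delta(1-\gamma_\Delta^2)\,\phi_\Delta\phi_\Delta^T.$$

This matrix is nonnegative and has order at most one. It describes a cell that integrates over a segment, is squared into the accumulator, and is cleared.

Let $Z\sim\mathcal N(0,J^{-1})$, so that $CZ$ is white. Given the earlier segments, $Z_\Delta$ is Gaussian with covariance $(C_\Delta^TC_\Delta)^{-1}$. If $\gamma_\Delta<1$, the conditional variance of $\phi_\Delta^TZ$ is thus $\gamma_\Delta^{-2}$.

A Gaussian variable $\xi$ with variance $v$ and any mean satisfies $\mathrm Ee^{-a\xi^2/2}\le(1+av)^{-1/2}$ for $a\ge0$. Averaging over the segments from last to first gives

$$\det(I+V'J^{-1})^{-1/2}=\mathrm Ee^{-Z^TV'Z/2}\le\prod_\Delta\gamma_\Delta .$$

By (1.1.8), adding $V'$ gains at least $\sum_\Delta g(\Delta)$. Consequently

$$\psi_{j+1}\ge\psi_j+\nu. \tag{1.1.10}$$

For the partition into single points, $V'$ has order zero. Since $V$ is a maximizer, $g$ must vanish on one-point segments. So (1.1.6) applies to $C$.

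*c. Singular values above one.* Put $Y=V^{1/2}KV^{1/2}$ and

$$M=V^{1/2}J^{-1}V^{1/2}=Y(I+Y)^{-1},\qquad 0\preceq M\prec I.$$

The derivative of $\Psi(\theta V)$ vanishes at $\theta=1$, which gives $\operatorname{tr}V=\operatorname{tr}M$.

For $\alpha>0$ the matrix $V(I+\alpha V)^{-1}=[I-(I+\alpha V)^{-1}]/\alpha$ is nonnegative and has order at most $j$. The derivative of $\Psi$ along this family is therefore nonpositive at $\alpha=0$. This gives $\operatorname{tr}V^2\le\operatorname{tr}MV$, and hence $\|V\|\le\|M\|$. It follows that

$$\psi_j=-\ln\det(I-M)-\operatorname{tr}M\ge\tfrac12\|M\|^2\ge\tfrac12\|V\|^2.$$

Now $J\preceq I+V$, and $f(c)\le\frac12(c^2-1)^2$ for $c\ge1$. So the singular values of $C$ above one contribute at most $\frac12\|V\|^2\le\psi_j$ to $\sum_if(\sigma_i(C))$. By (1.1.9),

$$\Phi([1,n])\ge\Psi^*-2\psi_j. \tag{1.1.11}$$

*d. The recurrence.* Put $t_j=\psi_j/\Psi^*$ and let $1\le k\le m$. We claim that $t_k\ge k/(80m)$. This is clear if $t_k\ge1/80$. Otherwise $t_j<1/80$ for all $j<k$, and (1.1.6) with (1.1.9)–(1.1.11) gives

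$$t_{j+1}-t_j\ge\frac{(1-2t_j)^2}{53(m+j)(1-t_j)}\ge\frac{1-3t_j}{53(m+j)}\ge\frac{77}{80\cdot53\,(m+j)}.$$

We have $\sum_{j=0}^{k-1}(m+j)^{-1}\ge\ln(1+k/m)\ge(k/m)\ln2$. Since $77\ln2>53$, the claim follows.

### 1.1.4. Summary.

**Theorem 1.** *Let $K_0=I$ and $K_1=I+R$, where $R\succeq0$ and $\operatorname{ord}R\le m$. For $1\le k\le m$ there is a matrix $V\succeq0$ of order at most $k$ such that*

$$\Psi(V)\ge\frac{k}{80m}\,\Psi^*.$$

Factoring $V+\varepsilon I$ and passing to a limit gives $V=G^TG$ with $G$ lower triangular of order at most $k$. The detector is thus a causal filter with $k$ cells, followed by a squarer and an accumulator. It differs in structure from Yuryev's second algorithm only in that it squares a linear read-out of the cells and the current sample.

## 1.2. ANALYSIS.

### 1.2.1. Detection characteristics for one record.

Theorem 1 also has a consequence for a single record. With $V$ from the theorem, put $W=I-(I+V/2)^{-1}$ and $y=\frac12Z^TWZ$. Then $\operatorname{ord}W\le k$. By concavity of $\ln\det$,

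$$\begin{aligned}-2\ln(\mathrm E_0e^{y}\,\mathrm E_1e^{-y})&=\ln\det\big(I+\tfrac12V(I+K)\big)-2\ln\det(I+\tfrac12V)\\&\ge\tfrac12\Psi(V)+\tfrac12\sum_i\big[v_i+\ln(1+v_i)-4\ln(1+v_i/2)\big],\end{aligned}$$

where $v_i\ge0$ are the eigenvalues of $V$. Each bracket is nonnegative, since it vanishes at zero and has derivative $1+\frac1{1+v}-\frac4{2+v}\ge0$.

Choose the threshold that makes the two Chernoff bounds equal. The false-alarm and miss probabilities $P_F$ and $P_M$ are then at most $e^{-\Psi(V)/8}$.

Let $\beta$ be the least value of $P_F+P_M$ over all tests. The Bretagnolle–Huber inequality [15] states that $\beta\ge\frac12e^{-D(P_0\|P_1)}$. Hence our detector with $k$ cells satisfies

$$\max(P_F,P_M)\le(2\beta)^{k/(320m)}. \tag{1.2.1}$$

### 1.2.2. Weak signals.

For upper bounds we use the deflection criterion [16]. For general $K_0$ put

$$\rho_k=\max\{\operatorname{tr}VR:\ \operatorname{ord}V\le k,\ \|K_0^{1/2}VK_0^{1/2}\|\le1\},\qquad \rho=\|K_0^{-1/2}RK_0^{-1/2}\|,$$

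where $V$ is symmetric.

Replace $R$ by $\varepsilon R$, and take $V$ of order at most $k$ with $\Psi(V)$ finite. Let $\mu_i>-1$ be the eigenvalues of $K_1^{1/2}VK_1^{1/2}$, and put $t=(\sum\mu_i^2)^{1/2}$. Since $K_1\succeq K_0$, we have $t\ge\|K_0^{1/2}VK_0^{1/2}\|$. The function $[\mu-\ln(1+\mu)]/\mu^2$ decreases, so for small $\varepsilon$

$$\begin{aligned}\Psi(V)&=\varepsilon\operatorname{tr}VR-\sum_i[\mu_i-\ln(1+\mu_i)]\\&\le\varepsilon\rho_kt-t+\ln(1+t)\le-\varepsilon\rho_k-\ln(1-\varepsilon\rho_k).\end{aligned}$$

On the other hand $\Psi^*=\varepsilon^2\rho^2/2+O(\varepsilon^3)$. Thus

$$\limsup_{\varepsilon\to0}\ (\text{efficiency of }k\text{ cells})\le(\rho_k/\rho)^2. \tag{1.2.2}$$

Adding observation coordinates that contain only independent noise changes neither $\rho_k$ nor $\rho$. Scalar examples therefore serve for every $n_0$.

### 1.2.3. Example of a periodic signal.

Let $S$ be the cyclic shift of $\mathbb R^m$, with $H=(1,0,\dots,0)$, $w=0$ and $x(0)\sim\mathcal N(0,I)$. Observe $N$ periods. Then $R_{ij}=1$ if $i\equiv j\pmod m$ and $R_{ij}=0$ otherwise, so $\rho^2=mN^2$.

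Consider the rows of period $a$ and the columns of all earlier periods. This part of $R$ has operator norm $\sqrt{a-1}$. The same part $V_a$ of a matrix $V$ of order at most $k$ has rank at most $k$. Their inner product is therefore at most $\sqrt{k(a-1)}\,\|V_a\|$. Including the transposed parts and the diagonal, Cauchy–Schwarz gives $\rho_k^2\le kN(N-1)+mN$. Hence

$$(\rho_k/\rho)^2\le\frac km+\frac1N. \tag{1.2.3}$$

The example also shows that the coefficients must be chosen with care. For $m\ge2$ the Moore–Penrose inverse $H^+$ gives $HSH^+=0$, so the feedback factor [1, (1.1.22)] vanishes. Both algorithms of [1] then have order zero, and by (1.2.3) their efficiency can be arbitrarily small.

The argument for (1.2.2) applies equally to banded and low-rank forms. With $2k+1$ diagonals and a constant signal, the limiting efficiency is at most $(2k+1)/n$. With rank $k$ and a white signal, it is at most $k/n$. Both signals have $m=1$.

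### 1.2.4. Summary.

Theorem 1 and (1.2.1)–(1.2.3), with $N\to\infty$, give the answer for white noise.

**Theorem 2.** *For $1\le k\le m$ and every $n_0$,*

$$\frac{k}{80m}\le e(k,m)\le\frac km.$$

*Moreover, for every model (1.1.1), some detector with $k$ cells satisfies (1.2.1).*

# 2. DETECTION IN CORRELATED INTERFERENCE AND NOISE.

## 2.1. PROBLEM FORMULATION.

Under both hypotheses, add an independent interference of the same form as the signal in (1.1.1), with a state of dimension $q\ge1$. Now $K_0\succeq I$ and $\operatorname{ord}K_0\le q$.

Let $e(k,m,q)$ be the infimum of the efficiency of $k$ cells over all such models and all $n$. By (1.1.3), the optimal detector needs at most $m+2q$ cells. We look for the least $k$ with $e(k,m,q)>0$.

## 2.2. SYNTHESIS.

Write $K_0^{-1}=C_0^TC_0$ with $C_0$ lower triangular, so that $\operatorname{ord}C_0\le q$. The whitened record $C_0Z$ has covariance $I$ or $I+C_0RC_0^T$, and $\operatorname{ord}(C_0RC_0^T)\le m+q$.

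For $k>q$, apply Theorem 1 to this record with $\min(k-q,m+q)$ cells, obtaining $V$. In the original variables the detector has the matrix $C_0^TVC_0$, of order at most $k$. The value of $\Psi$ is unchanged. Hence

$$e(k,m,q)\ge\frac1{80}\min\Big(1,\frac{k-q}{m+q}\Big),\qquad k>q. \tag{2.2.1}$$

## 2.3. ANALYSIS.

A detector need not whiten, and for a signal of rank one a single cell is optimal against any interference. We show that $q$ cells nevertheless give no guarantee. Let $k\le q$ and write $e=e(k,m,q)$. The example has scalar observations and a scalar signal state, so it serves for all $n_0$ and $m$.

### 2.3.1. Example of nested pulse trains.

Fix integers $N\ge2$ and $L\ge q$, and put $b=N+1$. A *pulse* consists of $N$ consecutive samples. There is one pulse for each of the distinct points

$$(ub+a)\,b^{-j}\in(0,1),\qquad1\le j\le L,\quad0\le u<b^{j-1},\quad1\le a\le N, \tag{2.3.1}$$

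and the pulses arrive in the order of their points. The $N$ pulses with the same $(j,u)$ form a *train of level $j$*. Any other pulse lying between two pulses of a train has a higher level.

The signal is constant within a pulse and independent between pulses. At level $j$ its variance is $\lambda_j=b^{-j/2}$. This is a scalar Markov signal, and $\|R\|^2=LN^3/b$.

The interference has a constant state $x_*\sim\mathcal N(0,\Lambda I_q)$. In pulse $a$ of a train of level $j$ it equals $\Omega^{-j}c_a^Tx_*$, where $c_a=(1,a,\dots,a^{q-1})^T$. Collecting the rows $\Omega^{-j}c_a^T$ for all samples in a matrix $\Xi$, we have $K_0=I+\Lambda\Xi\Xi^T$.

The nonnegative matrix $R^{1/2}K_0^{-1}R^{1/2}$ has norm $\rho$ and differs from $R$ by rank at most $q$. By Weyl's inequalities, its $i$-th largest eigenvalue is at least the $(i+q)$-th of $R$. So $\rho^2\ge N^2(LN-q)/b$ for all $\Lambda$ and $\Omega$. By (1.2.2), $\rho_q\ge\rho_k\ge\sqrt e\,\rho$.

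A matrix attaining $\rho_q$ satisfies $\|V\|^2+2\Lambda\|V\Xi\|^2\le1$. Let $\Lambda\to\infty$ along a subsequence. We obtain a symmetric $V_\Omega$ with $V_\Omega\Xi=0$ and

$$\operatorname{ord}V_\Omega\le q,\qquad\|V_\Omega\|\le1,\qquad\operatorname{tr}V_\Omega R\ge N\sqrt{e\,(LN-q)/b}. \tag{2.3.2}$$

Now let $\Omega\to\infty$ along a subsequence on which $V_\Omega\to V_*$. Since $R$ does not depend on $\Omega$, the limit also satisfies (2.3.2).

### 2.3.2. Restrictions on one train.

Number the samples of a train from $1$ to $N^2$, and let $\Pi_l$ project onto the first $l$ of them. Let $\Xi_0$ be the $N^2\times q$ matrix whose rows in pulse $a$ equal $c_a^T$.

Let $\mathcal X$ be the set of symmetric $N^2\times N^2$ matrices $X$ with the following property. There is a matrix $\binom PA$ of rank $q$, with $P$ of size $q\times q$ and $A$ of size $N^2\times q$, such that for every $l$

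$$\operatorname{rank}\begin{pmatrix}0&-Y_l^T\\Y_l&X\Pi_l-\Pi_lX\end{pmatrix}\le2q,\qquad Y_l=A+X\Pi_l\Xi_0P. \tag{2.3.3}$$

Multiplying $\binom PA$ on the right by an invertible matrix preserves (2.3.3). Its columns may thus be taken orthonormal, which shows that $\mathcal X$ is closed. Scaling $X$ and $A$ together shows that $\mathcal X$ is a cone. It depends only on $N$ and $q$.

*a. The principal submatrix $X_\Gamma$ of $V_*$ on any train $\Gamma$ lies in $\mathcal X$.* Let $\Gamma$ have level $j$. Let $\Pi$ project the whole record onto the times up to the $l$-th sample of $\Gamma$. The skew matrix $D=V_\Omega\Pi-\Pi V_\Omega$ has rank at most $2q$. Since $V_\Omega\Xi=0$, we have $\Xi^TD\Xi=0$ and $D\Xi=V_\Omega\Pi\Xi$.

Evaluate the bilinear form $D$ on the columns of $\Omega^j\Xi$ and the coordinate vectors of $\Gamma$. The result has rank at most $2q$ and has the block form in (2.3.3). In it, $X$ is replaced by the submatrix $X_\Omega$ of $V_\Omega$ on $\Gamma$, and $Y_l$ is replaced by

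$$A_\Omega+X_\Omega\Pi_l\Xi_0+O(1/\Omega).$$

Here $A_\Omega$ comes from the samples preceding $\Gamma$ and does not depend on $l$. The last term comes from the pulses of higher level inside $\Gamma$.

The matrix $A_\Omega$ may be unbounded. Multiply the displayed expression on the right by $P_\Omega=(I+A_\Omega^TA_\Omega)^{-1/2}$. This preserves the rank bound, and $\binom{P_\Omega}{A_\Omega P_\Omega}$ has orthonormal columns. A convergent subsequence gives (2.3.3) for $X_\Gamma$.

*b. Few pulses can be integrated separately.* Suppose that $X\in\mathcal X$ has no entries linking different pulses, so $X=\bigoplus_aX_a$. Call pulse $a$ *active* if $X_a$ is not diagonal and $X_a\mathbf 1\ne0$, where $\mathbf 1$ is the vector of ones. We show that fewer than $(q+1)^2$ pulses are active.

Let $a$ be active, and choose samples $i>l$ in it with $X_{il}\ne0$. We claim that $Y_l\xi$ vanishes outside pulse $a$ for some $\xi\ne0$.

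If not, the rows of $Y_l$ outside pulse $a$ span $\mathbb R^q$. We can then find vectors $u,v$ that agree on pulse $a$ with the $i$-th and $l$-th coordinate vectors and satisfy $Y_l^Tu=Y_l^Tv=0$. We can also find a matrix $W$ with $W^TY_l=I_q$. The commutator $X\Pi_l-\Pi_lX$ is supported on pulse $a$, so its value on $(u,v)$ is $X_{il}$.

Evaluate the form in (2.3.3) on its first $q$ coordinate vectors, the columns of $W$, and $u,v$. Its matrix is

$$\begin{pmatrix}0&-I_q&0\\I_q&*&*\\0&*&\Sigma\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&X_{il}\\-X_{il}&0\end{pmatrix}.$$

This matrix has rank $2q+2$, contrary to (2.3.3). The claim is proved.

For this $\xi$, the vector $A\xi$ vanishes on the pulses after $a$. On a pulse $a'<a$ it equals $-(c_{a'}^TP\xi)X_{a'}\mathbf 1$. There are two cases.

- If $P\xi=0$, then $A\xi$ is nonzero and is supported on pulse $a$.
- If $P\xi\ne0$, then $c_{a'}^TP\xi$ is a nonzero polynomial in $a'$ of degree less than $q$. So $A\xi$ is nonzero on at least one of any $q$ earlier active pulses.

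Let $a$ be the $s$-th active pulse, with $s>q$. In both cases, the last pulse on which $A\xi$ is nonzero lies between the active pulses numbered $s-q$ and $s$, inclusive.

If there were $(q+1)^2$ active pulses, we could take $s=q+1,\,2(q+1),\dots,(q+1)^2$. This would give $q+1$ vectors in the range of $A$ whose supports end in different pulses. They would be linearly independent, although $A$ has only $q$ columns.

*c. An inequality on $\mathcal X$.* Put $\Theta=\bigoplus_a\mathbf 1\mathbf 1^T$, and take $X$ as in part *b*. An active pulse contributes at most $N\|X_a\|$ to $\operatorname{tr}X\Theta$. Any other pulse contributes at most $\sqrt N\|X_a\|$. By Cauchy–Schwarz,

$$\operatorname{tr}X\Theta\le(q+1)N\|X\|.$$

For general $X\in\mathcal X$, let $\omega(X)$ be the largest modulus of an entry linking different pulses. The last inequality shows that $\omega$ is positive on the compact set

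$$\{X\in\mathcal X:\ \|X\|=1,\ \operatorname{tr}X\Theta\ge(q+2)N\}.$$

It is therefore bounded away from zero there. By homogeneity there is a constant $\kappa=\kappa(N,q)$ such that

$$\operatorname{tr}X\Theta\le(q+2)N\|X\|+\kappa\,\omega(X),\qquad X\in\mathcal X. \tag{2.3.4}$$

### 2.3.3. Summation over the trains.

Write $\lambda_\Gamma$ for the signal variance in train $\Gamma$. Then $\operatorname{tr}V_*R=\sum_\Gamma\lambda_\Gamma\operatorname{tr}X_\Gamma\Theta$. Since $\sum\lambda_\Gamma^2=L/b$ and $\sum\|X_\Gamma\|^2\le1$, inequality (2.3.4) gives

$$\operatorname{tr}V_*R\le(q+2)N\sqrt{L/b}+\kappa\sum_\Gamma\lambda_\Gamma\,\omega(X_\Gamma). \tag{2.3.5}$$

To bound the last sum, apply (1.1.5) to $V_*$ with one block per pulse, the points (2.3.1), and $T=1$.

Take a train of level $j$, put $d=b^{-j}$, and choose two of its pulses linked by an entry of modulus $\omega(X_\Gamma)$. Whenever $\tau$ lies between their points and $Nd<s\le bd$, the submatrix $(V_*)_{\tau,s}$ contains such an entry. The integral of $s^{-3/2}$ over this rectangle is at least $d^2(bd)^{-3/2}=b^{-3/2}\lambda_\Gamma$.

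The rectangles of different trains are disjoint. Trains of the same level have disjoint ranges of $\tau$, and different levels have disjoint ranges of $s$. Hence

$$\sum_\Gamma\lambda_\Gamma\,\omega(X_\Gamma)\le2b^{3/2}\sqrt{\pi q},$$

and this bound does not depend on $L$. Combining it with (2.3.2) and (2.3.5), we get

$$N\sqrt{e\,(LN-q)/b}\le(q+2)N\sqrt{L/b}+2\kappa\,b^{3/2}\sqrt{\pi q}.$$

Letting $L\to\infty$ gives $e\le(q+2)^2/N$. Since $N$ is arbitrary, $e=0$.

## 2.4. SUMMARY.

**Theorem 3.** *For all $m,q,n_0\ge1$, the guaranteed efficiency $e(k,m,q)$ is positive if and only if $k\ge q+1$. In that case it satisfies (2.2.1).*

The interference algorithms of [1, Section 2] store $2n_0$ numbers in their linear parts. For $q\ge2n_0$, no choice of their coefficients gives a positive guarantee over all models.

## CONCLUSION.

In white noise, a linear memory shorter than the signal state loses performance only in proportion to its length. In particular, Yuryev's memory of $n_0\le m$ cells, with free coefficients and read-out, guarantees a fraction of the miss exponent between $n_0/(80m)$ and $n_0/m$. Against interference there is no guarantee until the memory exceeds the dimension of the interference state.

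The constant 80 is not claimed to be best, nor is the dependence on $m$ and $q$ in (2.2.1). Theorem 1 proves that good coefficients exist but gives no efficient method for computing them, and they may vary in time even for a stationary signal. The example behind Theorem 3 uses nonstationary interference with an unbounded range of powers. The threshold for stationary interference is not determined here.
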